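\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,framed}
\usepackage[linesnumbered,lined,boxed]{algorithm2e}
\usepackage{hyperref}
\newcommand{\E}{\mathbf{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}
\title{Optimal Accuracy of Random Projections for $\ell_p$ Norms, $p>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
For every $p>2$ we determine, up to a factor $1+o(1)$, the least relative mean-squared error with which $\|x\|_p^p$ can be estimated from $n$ random linear measurements of $x\in\mathbb{R}^m$. The minimum is over all matrix distributions and all decoders, for $m^{1-2/p}\log m\ll n\ll m$. We also prove that error $\epsilon$ with confidence $1-\delta$ requires $\Omega(\min\{m,\,m^{1-2/p}(k+k^{2/p}\log m)\})$ measurements, where $k=\epsilon^{-2}\log(1/\delta)$. This matches the sketch of Ganguly and Woodruff and settles the sketching dimension of high frequency moments in all parameters.
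\end{abstract}

\section{Introduction}
\subsection{Background}

Skorski~\cite{Sk} asked how accurate a random projection can be once constants are no longer hidden. For the Euclidean norm he found the answer: over all random $n\times m$ matrices $A$, the least relative mean-squared error (MSE) of $\|Ax\|_2^2$ is $\frac{2(m-n)}{m(n+2)}$, and a scaled random orthogonal projection attains it.

Random projections are also the standard tool for estimating the \emph{frequency moments} $\|x\|_p^p$, a problem that goes back to Alon, Matias and Szegedy~\cite{AMS}. For $p>2$ the number of measurements is polynomial in $m$, and three things are missing.
\begin{itemize}
\item \textbf{Leading constants.} All upper and lower bounds that we know of hold only up to factors depending on $p$.
\item \textbf{The order of growth.} In the term that dominates at moderate accuracy, the upper bound grows as $\epsilon^{-4/p}$ and the lower bound as $\epsilon^{-2/p}$.
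\item \textbf{The optimal design.} The problem has no rotational symmetry and the decoder is non-linear. Known sketches subsample or rescale coordinates, but the best way to do so has not been identified.
\end{itemize}
We therefore take up the following problem.
\begin{framed}
\centering
Find the best accuracy of any linear sketch for $\|x\|_p^p$, and attain it.
\end{framed}

\subsection{Related Work}

Indyk and Woodruff~\cite{IW} obtained sketches of size $m^{1-2/p}$, up to factors polynomial in $\log m$ and $1/\epsilon$. For constant $\epsilon$ and $\delta$, Andoni, Nguyen, Polyanskiy and Wu~\cite{ANPW} proved the tight lower bound $\Omega(m^{1-2/p}\log m)$. Li and Woodruff~\cite{LW} proved $\Omega(\epsilon^{-2}m^{1-2/p})$. The closest work is that of Ganguly and Woodruff~\cite{GW}. Building on~\cite{Ga}, they use
\begin{align}\label{eq:GW}
O\big(m^{1-2/p}\epsilon^{-2}\log(1/\delta)+m^{1-2/p}\epsilon^{-4/p}\log^{2/p}(1/\delta)\log m\big)
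\end{align}
measurements, and prove a lower bound with $\epsilon^{-2/p}$ in place of $\epsilon^{-4/p}$. Sharp constants are known for Euclidean problems: norm preservation~\cite{BGK,Sk} and sketched least squares~\cite{EW}.

Several of our ingredients are borrowed. Hard inputs made of noise and a spike appear in~\cite{PW,ANPW,LW}. The truncated second moment is Ingster's method~\cite{In}. The construction uses random rescaling~\cite{AKO}, signed hashing~\cite{CCF} and inverse-probability weights~\cite{HT}, and corrects bias with derivatives, in the spirit of~\cite{Ga}. The log-logistic law found below also underlies Ros\'en's Pareto sampling~\cite{Ro}.

\subsection{Contribution}

\begin{itemize}
\item \textbf{Sharp MSE lower bound}, valid for every matrix distribution and every decoder.
\item \textbf{Matching construction.} It rescales coordinates by essentially log-logistic weights, cut off from below. The cut-off point is the only parameter to optimize.
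\item \textbf{Optimal dimension for all $\epsilon$ and $\delta$.} The bound~\eqref{eq:GW} is tight whenever it is below $m$.
\item \textbf{A reduction from sketching to sampling.} On our hard inputs, any matrix sees a spike only if its column has leverage above a sharp threshold. We prove this for noise that is nearly a vector of signs. Gaussian noise has too large an $\ell_p$ norm to give the right constant.
\end{itemize}
We count real measurements, not bits. We do not determine the constant for $p<2$, or at the endpoints $n=\Theta(m)$ and $n=\Theta(m^{1-2/p}\log m)$.

\section{Results}

Fix $p>2$. A \emph{sketch} is a random $n\times m$ matrix $A$ with a decoder $T$, which may depend on $Ax$ and on all the randomness. The distortion at $x\neq0$ and the optimal MSE are
\begin{align*}
E(x)\triangleq T/\|x\|_p^p-1,\qquad R_p(m,n)\triangleq\inf_{(A,T)}\ \sup_{x\ne0}\ \E[E(x)^2].
\end{align*}
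We write $|\cdot|$ for the Euclidean norm, use natural logarithms, and put
\begin{align*}
q=\frac2p,\quad M=m^{1-q},\quad \alpha=\frac Mn,\quad
\beta=\Big(\frac{2M\log n}{n}\Big)^{p/2},\quad \varrho=\alpha+\beta .
\end{align*}
Except in Theorem~\ref{thm:conf}, limits are taken in the regime
\begin{align}\label{eq:regime}
m\to\infty,\qquad n/(M\log m)\to\infty,\qquad n/m\to0 .
\end{align}

\subsection{Sharp Lower Bounds}

Let $Z$ be log-logistic, that is $\Pr[Z\geqslant s]=1/(1+s^{p/2})$. For $t\geqslant0$ set $Z_t=\max(Z,t)$ and
\begin{align*}
a_t=\E[Z_t]\,\E[1/Z_t],\qquad b_t=(\E Z_t)^{p/2}.
\end{align*}
Define
\begin{align}\label{eq:Psi}
\Psi(\alpha,\beta)\triangleq\inf_{t\geqslant0}\ \max_{\substack{u,v,w\geqslant0\\u+v+w=1}}
\big[\,p^2a_t\,\alpha\,u^{2-q}v^{q}+b_t\,\beta\,vw\,\big].
\end{align}
Here $u$, $v$ and $w$ are the shares of $\|x\|_p^p$ carried by one large spike, by flat noise, and by many medium spikes. The first term is the error in measuring the large spike. The second is the error in counting the medium ones.

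\begin{theorem}[Minimal MSE]\label{thm:lower}
In the regime~\eqref{eq:regime}, $R_p(m,n)\geqslant(1-o(1))\Psi(\alpha,\beta)$.
\end{theorem}

\begin{theorem}[Minimal Dimension at Every Confidence]\label{thm:conf}
There is $c_p>0$ with the following property. Let $m\geqslant2$, $0<\epsilon<\frac12$, $0<\delta\leqslant\frac13$ and $k=\epsilon^{-2}\log(1/\delta)$. If a sketch satisfies $\Pr[|E(x)|>\epsilon]\leqslant\delta$ for all $x\neq0$, then
\begin{align*}
n\geqslant c_p\min\{m,\ Mk+Mk^{2/p}\log m\}.
\end{align*}
\end{theorem}

\subsection{Matching Construction}

Fix $t\geqslant0$ and $0<\eta<\frac1{10}$. Put $\gamma=\frac{7+q}{8q}\in(1,\frac p2)$ and $d=\lceil\frac4{1-q}\rceil$. Let $V\geqslant1$ be independent of $Z$, with $\Pr[V\geqslant s]=s^{-\gamma}$. The \emph{weight} $S$ is obtained by rounding $Z_t/\E Z_t+\eta V$ up to a power of $1+\eta$, and then normalizing to mean $1$.

Let $\chi$ be smooth and non-decreasing, equal to $0$ on $[0,1]$ and to $1$ on $[1+\eta,\infty)$. Put $\varpi(r)=\E\chi(rS)$. For a threshold $\tau$, a noise level $\sigma$ and a weight $s$ define
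\begin{align*}
f_s(z)=\frac{|z|^p}{s^{p/2}}\cdot\frac{\chi(z^2/\tau)}{\varpi(z^2/(s\tau))},\qquad
\hat f_s=\sum_{j=0}^{d-1}\frac{(-\sigma^2/2)^j}{j!}\,f_s^{(2j)},
\end{align*}
with $f_s(0)=0$. A \emph{Gaussian matrix} with $n'$ rows has independent $\mathsf N(0,1/n')$ entries.

\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{number of rows $n'$, scale $\Lambda$, mode (plain or hashed).}
Draw independent copies $S_1,\ldots,S_m$ of $S$ and put $z_i=\sqrt{S_i}\,x_i$.\;
\emph{Plain:} each $z_i$ forms its own cell, of weight $S_i$. Set $\lambda=\max(10\log m,\alpha^{-(1-q)/2})$.\;
\emph{Hashed:} for each value taken by the weights, open $n_*=\lceil n\log^{2d+2}m\rceil$ cells of that weight. Add each $z_i$, with a random sign, to a random cell of weight $S_i$. Set $\lambda=2(1+6\eta)\log n$.\;
Store $y=\Gamma z'$, where $z'$ is the vector of cells and $\Gamma$ is Gaussian with $n'$ rows.\;
Set $\sigma^2=|y|^2/n'$ and $\tau=\lambda\Lambda/n'$.\;
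\Return $\sum_{e}\hat f_{s(e)}((\Gamma^Ty)_e)$, where $s(e)$ is the weight of cell $e$.
\caption{Weighted Sketch.}\label{alg:core}
\end{algorithm}

\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{$m$, $n$, and large constants $r$ (odd) and $K$.}
Draw Gaussian matrices $\Gamma_0,\ldots,\Gamma_r$ with $n_0=\lfloor\eta n/(2r+1)\rfloor$ rows.\;
For $j=1,\ldots,r$ run Algorithm~\ref{alg:core} in plain mode, with $n_0$ rows and $\Lambda=|\Gamma_jx|^2+\eta M\|\Gamma_j^T\Gamma_jx\|_\infty^2$.\;
$T_0\gets$ the median of the $r$ results, clipped to $[0,(2|\Gamma_0x|)^p]$.\;
$T_1\gets$ Algorithm~\ref{alg:core} with $\lfloor(1-\eta)n\rfloor$ rows and $\Lambda=|\Gamma_0x|^2+\eta MT_0^{q}$, hashed if $\alpha\geqslant\log^{-d}m$ and plain otherwise.\;
\Return $T_1$ clipped to $[T_0(1-K\sqrt\varrho),\,T_0(1+K\sqrt\varrho)]$.
\caption{Best-MSE Sketch for $\ell_p$.}\label{alg:main}
\end{algorithm}

The scale $\Lambda$ is used only in decoding. Hence Algorithm~\ref{alg:main} is a non-adaptive linear sketch with at most $n$ rows.

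\begin{theorem}[Optimality]\label{thm:upper}
In the regime~\eqref{eq:regime}, Algorithm~\ref{alg:main} with suitable parameters has MSE at most $(1+o(1))\Psi(\alpha,\beta)$, uniformly in $x$. Therefore
\begin{align*}
R_p(m,n)=(1+o(1))\,\Psi(\alpha,\beta).
\end{align*}
\end{theorem}

The formula simplifies away from the crossover $\alpha\asymp\beta$.

\begin{corollary}[Closed Forms]\label{cor}
Let $n(\epsilon)$ be the least $n$ with $R_p(m,n)\leqslant\epsilon^2$, and let $\epsilon_*=(\log m)^{-p/(2p-4)}$. As $m\to\infty$,
\begin{align*}
n(\epsilon)&\sim(p-1)^{2-2/p}\,\epsilon^{-2}\,m^{1-2/p}&&\text{if } m^{-1/p}\ll\epsilon\ll\epsilon_*,\\
n(\epsilon)&\sim\frac{4\pi(p-2)}{p^2\sin(2\pi/p)}\,(2\epsilon)^{-4/p}\,m^{1-2/p}\log m&&\text{if }\epsilon_*\ll\epsilon\ll1 .
\end{align*}
\end{corollary}

\subsection{Numerical Comparison}

Table~\ref{tab} evaluates Corollary~\ref{cor}. The earlier bounds are for constant failure probability, and Theorem~\ref{thm:conf} closes their gap in that setting too.

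\begin{table}[h]
\centering
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\toprule
 & $\epsilon\ll\epsilon_*$ & $\epsilon\gg\epsilon_*$\\
\midrule
earlier lower bound~\cite{LW,GW} & $\Omega(\epsilon^{-2})$ & $\Omega(\epsilon^{-2}+\epsilon^{-2/p}\log m)$\\
earlier upper bound~\cite{Ga,GW} & $O(\epsilon^{-2})$ & $O(\epsilon^{-4/p}\log m)$\\
\midrule
optimum, $p=3$ & $2.52\,\epsilon^{-2}$ & $0.640\,\epsilon^{-4/3}\log m$\\
optimum, $p=4$ & $5.20\,\epsilon^{-2}$ & $0.785\,\epsilon^{-1}\log m$\\
optimum, $p=6$ & $14.6\,\epsilon^{-2}$ & $1.016\,\epsilon^{-2/3}\log m$\\
\bottomrule
\end{tabular}
\caption{Number of measurements, divided by $m^{1-2/p}$.}\label{tab}
\end{table}

\subsection{Techniques}

The first two lemmas share the following setting. The $n\times m$ matrix $B$ has orthonormal rows, and its columns are $B_j$. There is a set $L\subseteq[m]$ such that $|B_j|^2\leqslant\ell$ for $j\notin L$. For $h\in\mathbb R^m$ with $|h_j|\leqslant1$ off $L$, the vector $\zeta^h$ has independent coordinates with means $h_j$. These are unit-variance Gaussians on $L$ and $\pm1$-valued off $L$. The vector $G\in\mathbb R^n$ is an independent standard Gaussian, and $\eta\in(0,1)$ is fixed.

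A sketch cannot tell a shift of the signs from a bias of the signs.

\begin{lemma}[Shifts as Biases]\label{lem:bias}
If $\ell\leqslant\eta^2$, then for an absolute constant $C$
\begin{align*}
\TV\big(B\zeta^0+Bh+\eta G,\ B\zeta^h+\eta G\big)\leqslant C\eta^{-2}\sqrt\ell\,|h| .
\end{align*}
\end{lemma}

This gives a sharp visibility threshold for arbitrary matrices. It involves $\log n$, not $\log m$, which is why the construction hashes first.

\begin{lemma}[Invisible Spikes]\label{lem:hidden}
Let $M\leqslant n\leqslant m$ and $\ell\leqslant m^{-\Omega(1)}$. Let $H\subseteq[m]$ and $\omega>0$ satisfy $|H|\geqslant m/\log m$, $\omega^2\leqslant\frac mn\log^2m$ and
\begin{align*}
\omega^2|B_i|^2\leqslant2(1-\eta)\log n\qquad\text{for all } i\in H.
\end{align*}
If $i$ is uniform on $H$, then
$\TV(B\zeta^0+\eta G+\omega B_i,\ B\zeta^0+\eta G)\leqslant m^{-\Omega(1)}$.
\end{lemma}

A sketch then enters the lower bound only through the law of its normalized column norms. For a random variable $S\geqslant0$ put
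\begin{align*}
a(S)=\E[1/S],\qquad b(S)=\sup_{s>0}\ s^{-p/2}\,\frac{\Pr[S<s]}{\Pr[S\geqslant s]} .
\end{align*}

\begin{lemma}[Optimal Weights]\label{lem:design}
The variable $S=Z_t/\E Z_t$ has $a(S)=a_t$ and $b(S)=b_t$. Conversely, if $\E S\leqslant1$ and $b(S)<\infty$, then $a_t\leqslant a(S)$ and $b_t=b(S)$ for some $t\geqslant0$.
\end{lemma}

For the upper bound, a Gaussian sketch acts like independent noise of known size on each coordinate.

\begin{lemma}[Back-Projection]\label{lem:back}
Let $\Gamma$ be Gaussian with $n'$ rows, $z\neq0$, $y=\Gamma z$ and $\sigma^2=|y|^2/n'$. On a possibly larger probability space, $\Gamma^Ty=\kappa z+\sigma g$, where $g$ is a standard Gaussian vector independent of $y$, and $\E(\kappa-1)^2=3/n'$.
\end{lemma}

\section{Proofs}

The function $\Psi$ is homogeneous of degree one and non-decreasing, so it is continuous where $\alpha,\beta>0$. It is an infimum of continuous functions, hence upper semicontinuous. With monotonicity this gives continuity on the axes too. Also $\Psi\asymp\varrho$, since $a_t\geqslant1$, $b_t\geqslant b_0$ and $a_0<\infty$.

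For Theorems~\ref{thm:lower} and~\ref{thm:upper} we may therefore pass to a subsequence on which $(\alpha,\beta)/\varrho\to(\bar\alpha,\bar\beta)$, and compare $R_p/\varrho$ with $\Psi(\bar\alpha,\bar\beta)$. Note that $\varrho\to0$ and $\alpha\geqslant m^{-q}$. Constants $C$ may depend on all fixed parameters, but not on $m$, $n$ or $x$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Take a sequence of sketches with worst-case MSE $R$. Enlarging the row space only helps the decoder, so we assume that $A$ has $n$ orthonormal rows. If $x$ is random and independent of $A$, and $F=\|x\|_p^p$, then
\begin{align}\label{eq:bayes}
R\cdot\E F^2\geqslant\E(T-F)^2 .
\end{align}

\subsubsection{Normalizing the Matrix}
Fix $\eta\in(0,1)$. Let $L$ be the set of columns of $A$ whose squared norm exceeds $\sqrt{n/m}$. Then $|L|/m\leqslant\sqrt{n/m}$. Let $D$ be diagonal, with entries $\eta$ on $L$ and $1$ elsewhere. Put
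\begin{align*}
Q=(AD^2A^T)^{-1/2},\qquad B=QAD.
\end{align*}
Then $I\preceq Q\preceq I/\eta$, and $B$ has orthonormal rows. Off $L$ we have $|B_j|^2\leqslant\ell\triangleq\eta^{-2}\sqrt{n/m}$.

Define $s_j=\frac mn|B_j|^2$ for $j\notin L$, and $s_j=\infty$ for $j\in L$. Consider the law of $s_j$ when $A$ is random and $j$ is uniform. Along a further subsequence it converges weakly to the law of a variable $S$ with $\E S\leqslant1$.

\subsubsection{The Hard Input}
Fix $u,v>0$ and $w\geqslant0$ with sum $1$, taking $w=0$ if $\bar\beta=0$. Fix also $s,K>0$. The input $x$ is the sum of three independent parts.
\begin{itemize}
\item \emph{Noise:} $\sigma_0(\xi+\eta G'+\eta G'')$, where $\sigma_0^p=v/m$, $\xi$ is a vector of random signs, and $G',G''$ are standard Gaussian vectors.
\item \emph{A large spike} of height $u^{1/p}+\theta$ at a uniform position $i_0$. Here $\theta$ has the cosine-squared density on $[-K\sqrt\alpha,K\sqrt\alpha]$, whose Fisher information is $\pi^2/(K^2\alpha)$.
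\item \emph{Medium spikes,} if $w>0$: there are $N$ of them, at independent uniform positions, each of height $\mu^{1/p}$ with $\mu=\beta vs^{-p/2}$. The count $N$ is Poisson with a random mean $\Theta$, which is Gamma distributed with mean $w/\mu$ and variance $Kw/\mu$.
\end{itemize}
If $w>0$ then $\bar\beta>0$, so $n/M$ and $1/\mu$ are polylogarithmic in $m$.

Let $v'=v\,\E|\xi_1+\eta G'_1+\eta G''_1|^p$ and
\begin{align*}
\tilde F=v'+u+pu^{1-1/p}\theta+\mu N.
\end{align*}
We claim that $\|F-\tilde F\|_{L^2}=o(\sqrt\varrho)$. The $\ell_p$ mass of the noise fluctuates by $O(m^{-1/2})$. Linearizing in $\theta$ costs $O(\alpha)$. The noise under the large spike costs $O(m^{-1/p})=O(\sqrt{\alpha n/m})$. If $w>0$, the noise under the medium spikes and collisions between spikes cost $m^{-\Omega(1)}$, while $1/\varrho$ is polylogarithmic. This proves the claim.

Moreover $\E F^2\to(u+v'+w)^2$, and $X=(\tilde F-\E\tilde F)/\sqrt\varrho$ has a bounded fourth moment.

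We will modify the joint law of $X$ and the data by $o(1)$ in total variation, keeping the law of $X$. This changes the least MSE for $X$ by $o(1)$. Indeed, let $\Delta$ be the distance. Clipping an estimator to $[-\Delta^{-1/4},\Delta^{-1/4}]$ costs $O(\sqrt\Delta)$ by the fourth moment bound. Moving the clipped estimator to the other law costs $O(\sqrt\Delta)$ by Cauchy--Schwarz.

\subsubsection{Reduction to Sampling}
Condition on $A$, and let $H=\{j:s_j<(1-\eta)s\}$. If $|H|<m/\log m$, replace $H$ by the empty set. Call a medium spike \emph{hidden} if it lies in $H$, and \emph{visible} otherwise. Put $\nu=1-|H|/m$.

The vector $QAG''$ has covariance $Q^2\succeq I$. It is therefore a standard Gaussian $G$ plus an independent remainder. Give the decoder this remainder, the signs $\xi$ on $L$, and $G'$ off $L$. Give it also $i_0$ and the list of visible spikes. If $s_{i_0}\geqslant K$, give it $\theta$ as well. After the known terms are subtracted from $QAx/\sigma_0$, what remains is
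\begin{align*}
B\zeta^0+\eta G+Bh+\omega\sum_{\text{hidden }i}B_i,\qquad
\omega^2=\frac{\mu^q}{\sigma_0^2}=\frac{2m\log n}{ns}.
\end{align*}
Here $\zeta^0$ equals $G'$ on $L$ and $\xi$ off $L$. The shift is $h=\theta B^TB_{i_0}/\sigma_0$ if $s_{i_0}<K$, and $h=0$ otherwise.

For $i\in H$ we have $\omega^2|B_i|^2\leqslant2(1-\eta)\log n$. Adding an independent vector does not increase total variation, so Lemma~\ref{lem:hidden} removes the hidden spikes one at a time. The total cost is $m^{-\Omega(1)}\E N=o(1)$.

Next, $|h|^2\leqslant K^3v^{-q}$, and $|h_j|\leqslant\sqrt\ell\,|h|=o(1)$ off $L$. By Lemma~\ref{lem:bias} we may replace the observation by $B\zeta^h+\eta G$, again at cost $o(1)$. Finally, give the decoder $\zeta^h$ itself.

In the resulting model $\theta$ and $N$ are independent given the data, so their posterior variances add.

\subsubsection{The Two Variances}
The van Trees inequality~\cite{GL} bounds the MSE from below by the inverse of the sum of two terms: the mean Fisher information of the model, and that of the prior. The information in $\zeta^h$ about $\theta$ is
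\begin{align*}
(1+o(1))\,|B_{i_0}|^2/\sigma_0^2=(1+o(1))\,s_{i_0}/(\alpha v^q).
\end{align*}
By weak convergence and lower semicontinuity, the least MSE for $\theta$ is at least
\begin{align*}
\alpha\Big(\E\Big[\frac{\mathbf 1\{S<K\}}{Sv^{-q}+\pi^2/K^2}\Big]-o(1)\Big).
\end{align*}

Given $\Theta$, the visible and hidden counts are independent Poisson variables with means $\nu\Theta$ and $(1-\nu)\Theta$. By Gamma--Poisson conjugacy, the mean posterior variance of $\Theta$ is $\frac w\mu\cdot\frac K{1+K\nu}$. That of $\mu N$ is therefore
\begin{align*}
w\mu\Big[(1-\nu)+\frac{K(1-\nu)^2}{1+K\nu}\Big]=w\mu\,\frac{(1+K)(1-\nu)}{1+K\nu}.
\end{align*}
This is convex and decreasing in $\nu$, and $\limsup\E\nu\leqslant\Pr[S\geqslant(1-\eta)s]$. Apply Jensen's inequality, substitute into~\eqref{eq:bayes}, let $K\to\infty$, and take the supremum over $s$. We obtain
\begin{align*}
\liminf\frac R\varrho\geqslant(1-o_\eta(1))\big[p^2a(S)\,\bar\alpha\,u^{2-q}v^q+b(S)\,\bar\beta\,vw\big],
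\end{align*}
where $0\cdot\infty=0$, and $o_\eta(1)\to0$ as $\eta\to0$, uniformly in $u,v,w$.

The law of $S$ does not depend on $u,v,w$, so we may maximize over them. If $\bar\beta>0$, the maximum of the bracket is at least $\Psi(\bar\alpha,\bar\beta)$ by Lemma~\ref{lem:design}. If $\bar\beta=0$, the same holds because $a(S)\geqslant1=\lim_{t\to\infty}a_t$. Letting $\eta\to0$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:conf}}

We may assume that $m$ is large. Taking the median of a constant number of copies, we may assume $\delta\leqslant\delta_0$. We may also assume $n\leqslant c_0m$. Here $\delta_0$ and $c_0$ are small constants depending on $p$. Make the rows of $A$ orthonormal, and let $H$ index its $\lceil m/2\rceil$ shortest columns. Their squared norms are at most $2n/m$.

\subsubsection{The Term $Mk$}
This part is essentially known~\cite{LW,GW}; we include a proof that covers our whole range. Let $i$ be uniform on $[m]$, let $G'$ be standard Gaussian, and put
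\begin{align*}
x^0=e_i+m^{-1/p}G',\qquad x^1=x^0+\Delta e_i,\qquad x^2=x^0+\Delta A^TAe_i,
\end{align*}
with $\Delta=C_1\epsilon$. Then $Ax^1=Ax^2$.

With probability at least $\frac14$ we have $i\in H$, $x^0_i\geqslant\frac12$ and $\|x^0\|_p\leqslant C$. In that case convexity gives $\|x^1\|_p\geqslant\|x^0\|_p+c\Delta$, whereas $\|x^2\|_p\leqslant\|x^0\|_p+\sqrt{2c_0}\,\Delta$. For large $C_1$ and small $c_0$, no answer is then correct for both $x^1$ and $x^2$.

The input $x^1$ is independent of $A$, so the sketch fails on it with probability at most $\delta\leqslant\frac18$. Hence with probability at least $\frac18$ we have $i\in H$ and the sketch fails on $x^2$. Given $A$ and $i\in H$, the density of $x^2$ with respect to $x^0$ has second moment at most $\exp(2\Delta^2n/M)$. By Cauchy--Schwarz, $\frac1{64}\leqslant\delta\exp(2\Delta^2n/M)$. Thus $n=\Omega(Mk)$.

\subsubsection{The Term $Mk^q\log m$}
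We may assume $k\leqslant(\log m)^{1/(1-q)}$, since otherwise the first term dominates. Suppose that $n\leqslant c_2Mk^q\log m$, and add rows if necessary so that $n\geqslant M$.

Let $N=\lceil c_1k\rceil$ and $N'=N+\lceil C_2\epsilon N\rceil$. The input is noise with independent entries $m^{-1/p}\mathsf N(0,\frac54)$, plus either $N$ or $N'$ spikes of height $N^{-1/p}$ at independent uniform positions.

Apply Lemma~\ref{lem:hidden} with $B=A$, $L=[m]$, $\eta=\frac12$ and $\omega^2=(m/N)^q$. Its hypotheses hold if $c_2$ is small in terms of $c_1$, because then $\omega^2\cdot2n/m=2n/(MN^q)\leqslant\log n$.

Condition on $A$ and on the number $j\leqslant N$ of spikes outside $H$. By the lemma, the laws of $Ax$ under the two hypotheses are within $o(1)$ of each other. With conditional probability $1-o(1)$, the value of $\|x\|_p^p$ is within $o(\epsilon)$ of $v_0+1$ or of $v_0+N'/N$ respectively, where $v_0=\E|\mathsf N(0,\frac54)|^p$. For $C_2=6(v_0+1)$ no answer is correct for both. So the two conditional failure probabilities add up to at least $1-o(1)$.

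The count $j$ is binomial, with $N$ or $N'$ trials and success probability $\frac12+O(\frac1m)$. Therefore
\begin{align*}
2\delta\geqslant(1-o(1))\sum_j\min\Big\{\binom Nj2^{-N},\binom{N'}j2^{-N'}\Big\}\geqslant e^{-C(\epsilon^2N+1)},
\end{align*}
where $C$ depends only on $p$. For the last step, if $N'\leqslant\frac32N$, apply Stirling's formula to the terms with $|j-N/2|\leqslant\sqrt N$. Otherwise $N'\leqslant C(\epsilon^2N+1)$, and the term $j=0$ suffices.

Finally, $\epsilon^2N\leqslant c_1\log(1/\delta)+1$. This is a contradiction for small $c_1$ and $\delta_0$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

By homogeneity let $\|x\|_p=1$, and write $\mu_i=|x_i|^p$. Put $\mu_0=m^{-(1+q)/2}$, so that $1/m\ll\mu_0\ll\alpha$. Let $u$, $v$ and $w$ be the sums of the $\mu_i$ lying in $[\eta,1]$, $[0,\mu_0]$ and $(\mu_0,\eta)$ respectively. At most $1/\mu_0$ of the $\mu_i$ exceed $\mu_0$, so H\"older's inequality gives the first bound in
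\begin{align}\label{eq:holder}
|x|^2\leqslant M(v^q+o(1)),\qquad \sum_i\mu_i^{2-q}\leqslant u^{2-q}+\eta^{1-q}.
\end{align}
The second holds because $2-q>1$.

The weight $S$ is bounded below by some $s_0>0$, and $\Pr[S\geqslant s]\asymp\min(1,s^{-\gamma})$. Since $S\geqslant(1-O(\eta))Z_t/\E Z_t$, we have
\begin{align}\label{eq:ab}
a(S)\leqslant(1+O(\eta))a_t,\qquad b(S)\leqslant(1+O(\eta))b_t .
\end{align}

\begin{proposition}\label{prop}
Run Algorithm~\ref{alg:core} with $n'=\Theta(n)$ and a fixed scale satisfying
\begin{align*}
(1-o(1))\big(|x|^2+\eta M\|x\|_\infty^2\big)\leqslant\Lambda\leqslant3M.
\end{align*}
In hashed mode assume also $\Lambda\geqslant\eta M/2$ and $\alpha\geqslant\log^{-d}m$. Then there is an event $\mathcal E$ such that the output $T$ satisfies
\begin{align*}
\E[(T-1)^2;\mathcal E]\leqslant(1+\eta)p^2a(S)\frac\Lambda{n'}\sum_i\mu_i^{2-q}
+b(S)\big((1+\eta)\tau\big)^{p/2}w+o(\varrho).
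\end{align*}
In plain mode $\Pr[\mathcal E^c]=O(m^{-c})$, where $c>0$ depends only on $p$. In hashed mode $\Pr[\mathcal E^c]=o(1)$.
\end{proposition}

The next four steps prove the proposition. In both modes $\lambda\to\infty$, $\lambda^{-d}=O(\alpha)$ and $\tau^{p/2}=O(\varrho)$. Define
\begin{align*}
\mathcal I=\{i:|z_i|\geqslant\tfrac\eta2\sqrt\tau\},\qquad W_i=\max(\mu_i,\tau^\gamma\mu_i^{1-q\gamma}).
\end{align*}
The tail of $S$ gives $W_i\Pr[i\in\mathcal I]\leqslant C\mu_i$. Also $W_i\leqslant C$. By independence,
\begin{align}\label{eq:W}
\E\Big(\sum_{i\in\mathcal I}W_i\Big)^2\leqslant C .
\end{align}

\subsubsection{Derivative Bounds}
We have $\varpi(r)\asymp\min(1,r^\gamma)$ and $|r^j\varpi^{(j)}(r)|\leqslant C\Pr[S\geqslant1/r]\leqslant C\varpi(r)$. Consequently
\begin{align*}
|f_s^{(j)}(z)|\leqslant C|z|^{-j}\,(z^2/s)^{p/2}\max\big(1,(s\tau/z^2)^\gamma\big)\,\mathbf 1\{z^2\geqslant\tau\}.
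\end{align*}
If $i\in\mathcal I$ and $z^2\geqslant\tau$, both $|z/z_i|$ and $|z_i/z|$ are at most $C(1+|z-z_i|/\sqrt\tau)$. So for $i\in\mathcal I$, $j\leqslant2d$ and all $z$,
\begin{align}\label{eq:der}
|f_{S_i}^{(j)}(z)|\leqslant CW_i\,|z_i|^{-j}\big(1+|z-z_i|/\sqrt\tau\big)^{p+j}.
\end{align}

\subsubsection{The Good Event}
Fix $1<\gamma'<\min(\gamma,2)$. The von Bahr--Esseen inequality~\cite{BE} states that $\E|\sum X_i|^{\gamma'}\leqslant2\sum\E|X_i|^{\gamma'}$ for independent centered $X_i$. Apply it to $X_i=(S_i-1)x_i^2$, using $x_i^2\leqslant C\Lambda/M$. It gives $|z|^2\leqslant(1+\eta/3)\Lambda$, except with probability $O(M^{1-\gamma'})$.

Hashing and multiplication by $\Gamma$ preserve the squared norm in expectation, with relative variance $O(1/n)$. By Chebyshev's inequality we may assume
\begin{align}\label{eq:sigma}
\sigma^2\leqslant(1+\eta)\Lambda/n'=(1+\eta)\tau/\lambda .
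\end{align}

In hashed mode let $\mathcal J=\{i:z_i^2\geqslant M^{-1/(8\gamma)}\}$. This set contains $\mathcal I$, because $1/\tau$ is polylogarithmic. The following hold with probability $1-o(1)$.
\begin{itemize}
\item All weights are at most $m^2$. They then take $O(\log m)$ values, so there are $n^{1+o(1)}$ cells.
\item The elements of $\mathcal J$ occupy distinct cells. Indeed, $\sum|x_i|^{2\gamma}\leqslant m^{1-q\gamma}=M^{1/8}$, so $\E|\mathcal J|\leqslant CM^{1/4}$, while $n_*\geqslant M$.
\item In every cell, the coordinates outside $\mathcal J$ add up to at most $\sqrt\tau\log^{-d}m$ in absolute value. This follows from Bernstein's inequality and a union bound. The terms are polynomially small, and given the weights their total variance is at most $|z|^2/n_*\leqslant C\tau\log^{-2d-2}m$.
\end{itemize}

Let $\mathcal E_1$ be the intersection of the events listed so far. By Lemma~\ref{lem:back}, $\Gamma^Ty=\kappa z'+\sigma g$, where $g$ is independent of the weights, the hashing and $\sigma$. Let $\mathcal E$ be the part of $\mathcal E_1$ on which
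\begin{align*}
(\kappa-1)^2\leqslant\sqrt M/n\qquad\text{and}\qquad\sigma\|g\|_\infty\leqslant(1-\eta)\sqrt\tau .
\end{align*}
By~\eqref{eq:sigma}, the second condition follows from $\|g\|_\infty^2\leqslant4\log m$ in plain mode, and from $\|g\|_\infty^2\leqslant2(1+\eta)\log n$ in hashed mode. So $\mathcal E$ has the stated probability.

On $\mathcal E$, a cell with no element of $\mathcal I$ is read below $\sqrt\tau$ and contributes zero. The cell of $i\in\mathcal I$ is read, up to sign, as $z_i+\sigma g_i+o(\sqrt\alpha)|z_i|$. Here $g_i$ is the entry of $g$ at that cell, multiplied by the same sign. The functions $\hat f_s$ are even. By~\eqref{eq:der} and~\eqref{eq:W}, we may therefore replace $T$ by
\begin{align*}
T^*=\sum_{i\in\mathcal I}\hat f_{S_i}(z_i+\sigma g_i)
\end{align*}
at a cost of $o(\sqrt\alpha)$ in $L^2(\mathcal E)$. It remains to bound $\E[(T^*-1)^2;\mathcal E_1]$. On $\mathcal E_1$ the $g_i$ are conditionally independent standard Gaussians.

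\subsubsection{Sampling Error}
The variables $f_{S_i}(z_i)=\mu_i\chi(S_ix_i^2/\tau)/\varpi(x_i^2/\tau)$ are independent and vanish for $i\notin\mathcal I$. Their means are $\mu_i$, and their variances are at most $\mu_i^2(1/\varpi(x_i^2/\tau)-1)$. We bound this in three ranges.
\begin{itemize}
\item If $\mu_i\geqslant\eta$, it is zero for large $m$, because $\tau\to0$ and $S\ge s_0$.
\item If $\mu_i\leqslant\mu_0$, it is at most $C\mu_iW_i=o(\varrho)\mu_i$.
\item Otherwise use $\varpi(x_i^2/\tau)\geqslant\Pr[S\geqslant(1+\eta)\tau/x_i^2]$ and the definition of $b(S)$. The variance is at most $b(S)((1+\eta)\tau)^{p/2}\mu_i$.
\end{itemize}
Hence
\begin{align}\label{eq:samp}
\E\Big(\sum_{i\in\mathcal I}f_{S_i}(z_i)-1\Big)^2\leqslant b(S)\big((1+\eta)\tau\big)^{p/2}w+o(\varrho).
\end{align}

\subsubsection{Measurement Error}
Fix $i\in\mathcal I$ and write $f=f_{S_i}$. Consider
\begin{align*}
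U(\vartheta)=\sum_{j<d}\frac{(-\vartheta/2)^j}{j!}\,\E_gf^{(2j)}(z_i+\sqrt\vartheta\,g_i).
\end{align*}
By the heat equation its derivative telescopes to
\begin{align*}
U'(\vartheta)=\frac{(-\vartheta/2)^{d-1}}{2(d-1)!}\,\E_gf^{(2d)}(z_i+\sqrt\vartheta\,g_i).
\end{align*}
By~\eqref{eq:der} and~\eqref{eq:sigma}, the conditional bias $U(\sigma^2)-U(0)$ is at most $C\lambda^{-d}W_i$ in absolute value. By~\eqref{eq:W}, the total bias is $O(\alpha)$ in $L^2$, which is negligible.

The same two bounds give $\|\hat f'(z_i+\sigma g_i)-f'(z_i)\|_{L^2(g)}\leqslant C\lambda^{-1/2}W_i/|z_i|$. The Gaussian Poincar\'e inequality then yields
\begin{align*}
\mathbf{Var}_g[\hat f(z_i+\sigma g_i)]\leqslant\sigma^2f'(z_i)^2+C\lambda^{-1/2}\sigma^2W_i^2/z_i^2 .
\end{align*}
Now use~\eqref{eq:sigma} and average over $S_i$.
\begin{itemize}
\item If $x_i^2\geqslant2\tau/s_0$, then $|f'(z_i)|=p|x_i|^{p-1}/\sqrt{S_i}$ and $W_i\leqslant C\mu_i$. The contribution is at most $(1+\eta)\frac\Lambda{n'}(p^2a(S)+o(1))\mu_i^{2-q}$.
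\item Otherwise $W_i\leqslant C\tau^{p/2}$, and the contribution is at most $C\lambda^{-1}W_i^2\Pr[i\in\mathcal I]=o(\varrho)\mu_i$.
\end{itemize}
Summing over $i$ and adding~\eqref{eq:samp} proves Proposition~\ref{prop}.

\subsubsection{Removing the Bad Event}
By Lemma~\ref{lem:back} and $M\log m=o(n)$, each scale in line 2 of Algorithm~\ref{alg:main} equals $(1+o(1))(|x|^2+\eta M\|x\|_\infty^2)$, except with probability $O(m^{-c})$. By Proposition~\ref{prop} and Markov's inequality, each of the $r$ independent results has error above $\vartheta\sqrt\varrho$ with probability at most $C(\vartheta^{-2}+m^{-c})$. For their median this probability is at most $C(\vartheta^{-2}+m^{-c})^{r/2}$.

The clipping level $(2|\Gamma_0x|)^p$ has moments polynomial in $m$. It lies in $[1,m^p]$ except with probability $e^{-\Omega(n)}$. Integrating the tail, for $r$ large in terms of $p$ we get
\begin{align}\label{eq:four}
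\E(T_0-1)^4\leqslant C\varrho^2 .
\end{align}

With probability $1-o(1)$, the scale in line 4 is therefore $(1+o(1))(|x|^2+\eta M)$. It is independent of the sketch used for $T_1$, so Proposition~\ref{prop} applies. By~\eqref{eq:holder},
\begin{align*}
\Lambda/n'\leqslant(v^q+O(\eta))\,\alpha .
\end{align*}
In hashed mode this gives $\tau^{p/2}\leqslant(v+O(\eta))\beta$. In plain mode we have $\alpha<\log^{-d}m$, so $\lambda=\alpha^{-(1-q)/2}$ and $\tau^{p/2}=O(\alpha^{(1+q)/(2q)})=o(\alpha)$. Combining with~\eqref{eq:holder} and~\eqref{eq:ab}, on an event $\mathcal E'$ of probability $1-o(1)$,
\begin{align}\label{eq:T1}
\E[(T_1-1)^2;\mathcal E']\leqslant p^2a_t\alpha u^{2-q}v^q+b_t\beta vw+(o_\eta(1)+o(1))\varrho .
\end{align}

Let $T$ be the final output. For large $m$ it satisfies both
\begin{align*}
|T-1|&\leqslant|T_1-1|+|T_0-1|\,\mathbf 1\{|T_0-1|>K\sqrt\varrho/2\},\\
|T-1|&\leqslant|T_0-1|+K\sqrt\varrho\,T_0 .
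\end{align*}
Use the first inequality on $\mathcal E'$. By~\eqref{eq:four}, its last term has second moment at most $C\varrho/K^2$, with $C$ independent of $K$. Use the second inequality off $\mathcal E'$, where it contributes $o(\varrho)$ by Cauchy--Schwarz.

Choose $t$ nearly optimal for $\Psi(\bar\alpha,\bar\beta)$, then $\eta$ small, then $K$ large. By~\eqref{eq:T1}, the worst-case MSE divided by $\varrho$ comes arbitrarily close to $\Psi(\bar\alpha,\bar\beta)$.\qed

\subsection{Proof of Corollary~\ref{cor}}

The maximum of $p^2u^{2-q}v^q$ over $u+v\leqslant1$ is attained at $v=1/p$, and equals $(p-1)^{2-q}$. Since $\inf_ta_t=1$, we get $\Psi(\alpha,0)=(p-1)^{2-q}\alpha$.

The maximum of $vw$ is $\frac14$, and $\E Z=\pi q/\sin(\pi q)$. Hence $\Psi(0,\beta)=\frac\beta4\big(\pi q/\sin(\pi q)\big)^{p/2}$.

Suppose $n$ is within a constant factor of the claimed value. Then~\eqref{eq:regime} holds. In the first range $\beta=o(\alpha)$. In the second, $\alpha=o(\beta)$ and $\log n\sim(1-q)\log m$. It remains to solve $\Psi=\epsilon^2$ for $n$, using Theorem~\ref{thm:upper}, the continuity of $\Psi$, and the monotonicity of $R_p$ in $n$.\qed

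\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:bias}}

Let $|\phi|\leqslant1$ and $\tilde\phi(y)=\E\phi(y+\eta G)$. After translating both laws by $-Bh$, it suffices to bound the derivative of
\begin{align*}
\Phi(\vartheta)=\E\tilde\phi(Y),\qquad Y=B(\zeta^{\vartheta h}-\vartheta h),\qquad0\leqslant\vartheta\leqslant1 .
\end{align*}
The centered coordinates in $L$ have a law that does not depend on $\vartheta$. For $j\notin L$, flipping $\zeta_j$ moves $Y$ by $-2\zeta_jB_j$. Write $\partial_j$ for the derivative along $B_j$. Since $\tilde\phi$ is entire,
\begin{align*}
\Phi'(\vartheta)&=\sum_{j\notin L}h_j\,\E\Big[\frac{\zeta_j}2\big(\tilde\phi(Y)-\tilde\phi(Y-2\zeta_jB_j)\big)-\partial_j\tilde\phi(Y)\Big]\\
&=\sum_{k\geqslant2}\frac1{k!}\,\E\sum_{j\notin L}h_j(-2\zeta_j)^{k-1}\partial_j^k\tilde\phi(Y).
\end{align*}

The tensors $\eta^k\nabla^k\tilde\phi(y)$ are the Hermite coefficients of $\phi(y+\eta\,\cdot)$. By Parseval's identity, $\|\nabla^k\tilde\phi(y)\|_{\mathrm{HS}}^2\leqslant k!\,\eta^{-2k}$.

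For $k\geqslant2$, the Gram matrix of the tensors $B_j^{\otimes k}$, $j\notin L$, has absolute row sums at most $\ell^{k-2}\sum_j\langle B_i,B_j\rangle^2=\ell^{k-2}|B_i|^2\leqslant\ell^{k-1}$. Hence
\begin{align*}
\sum_{j\notin L}(\partial_j^k\tilde\phi(y))^2\leqslant\ell^{k-1}k!\,\eta^{-2k}.
\end{align*}
By Cauchy--Schwarz,
\begin{align*}
|\Phi'(\vartheta)|\leqslant|h|\sum_{k\geqslant2}\frac{(2\sqrt\ell)^{k-1}}{\eta^k\sqrt{k!}}\leqslant C\eta^{-2}\sqrt\ell\,|h| ,
\end{align*}
which proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:hidden}}

For $i\in H$ put $h^i=\omega B^TB_i$. Then $Bh^i=\omega B_i$ and $|h^i|^2\leqslant2(1-\eta)\log n$. Off $L$ we have $|h^i_j|\leqslant\sqrt\ell\,|h^i|=o(1)$. By Lemma~\ref{lem:bias}, it suffices to compare $\zeta^0$ with the uniform mixture of the $\zeta^{h^i}$.

The likelihood ratios with respect to $\zeta^0$ are
\begin{align*}
\rho_i=\prod_{j\notin L}(1+h^i_j\zeta_j)\prod_{j\in L}\exp\big(h^i_j\zeta_j-(h^i_j)^2/2\big),
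\end{align*}
and they satisfy $\E\rho_i\rho_{i'}\leqslant\exp\langle h^i,h^{i'}\rangle$.

Under the law of $\zeta^{h^i}$, the variable $\log\rho_i$ has mean $(\frac12+o(1))|h^i|^2$, which is at most $(1-\eta+o(1))\log n$. By Hoeffding's lemma it is sub-Gaussian with variance factor $O(\log n)$. So the truncation $\bar\rho_i=\min(\rho_i,n^{1-\eta/2})$ satisfies $\E(\rho_i-\bar\rho_i)\leqslant n^{-\Omega(1)}$.

Since $B^TB$ is a projection of rank $n$,
\begin{align*}
\frac1{|H|^2}\sum_{i,i'\in H}\langle h^i,h^{i'}\rangle^2\leqslant\frac{\omega^4n}{|H|^2}\leqslant\frac{\log^6m}n .
\end{align*}
Thus $|\langle h^i,h^{i'}\rangle|>n^{-\eta/8}$ for at most a fraction $n^{\eta/4-1}\log^6m$ of the pairs. For those pairs we use $\E\bar\rho_i\bar\rho_{i'}\leqslant n^{1-\eta/2}$. The average $\bar\rho$ of the $\bar\rho_i$ then satisfies
\begin{align*}
\E\bar\rho^2\leqslant\exp(n^{-\eta/8})+n^{-\eta/4}\log^6m=1+n^{-\Omega(1)}.
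\end{align*}
Also $\E\bar\rho\geqslant1-n^{-\Omega(1)}$. Therefore $\bar\rho$ is within $n^{-\Omega(1)}$ of $1$ in $L^1$, and so is the average of the $\rho_i$. Since $n\geqslant M$, this proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:design}}

The first claim follows from $\Pr[Z<s]/\Pr[Z\geqslant s]=s^{p/2}$.

For the converse put $e=b(S)^q$. The definition of $b(S)$ gives $\Pr[S\geqslant s]\geqslant\Pr[Z/e\geqslant s]$, so we can couple the variables with $S\geqslant Z/e$. Since $\E S\leqslant1$, we have $e\geqslant\E Z$. Choose $t$ with $\E Z_t=e$. Then $b_t=b(S)$.

Put $S_*=Z_t/e$. If $t=0$, then $S=S_*$ almost surely and we are done. If $t>0$, then
\begin{align*}
\frac1S\geqslant\frac1{S_*}-\frac{S-S_*}{S_*^2}\geqslant\frac1{S_*}-\frac{S-S_*}{(t/e)^2}.
\end{align*}
The first inequality is convexity. The second is an equality when $Z\leqslant t$, and follows from $S\geqslant S_*\geqslant t/e$ otherwise. Taking expectations and using $\E S\leqslant1=\E S_*$ gives $a(S)\geqslant a_t$.\qed

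\subsection{Proof of Lemma~\ref{lem:back}}

Write $\Gamma=yz^T/|z|^2+\Gamma_\perp$, where $\Gamma_\perp z=0$. The matrix $\Gamma_\perp$ is independent of $y$. Hence $\Gamma_\perp^Ty=\sigma g_\perp$, where $g_\perp$ is standard Gaussian on $z^\perp$ and independent of $y$.

Take an independent standard Gaussian $g_0$ and put $g=g_\perp+g_0z/|z|$. Then $\Gamma^Ty=\kappa z+\sigma g$ with
\begin{align*}
\kappa=\frac{|y|^2}{|z|^2}-\frac{\sigma g_0}{|z|}.
\end{align*}
The two terms are uncorrelated. They have means $1$ and $0$, and variances $2/n'$ and $1/n'$.\qed

\end{document}
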